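\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\hB}{\widehat{\mathbf{B}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tX}{\underline{\mathbf{X}}}
\newcommand{\ball}{\mathcal{B}_d(\mathbf{0})}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Minimax Lower Bound for Low-Rank Matrix-Variate Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the minimax lower bound of Taki, Ghassemi, Sarwate, and Bajwa for logistic regression with a low-rank coefficient matrix. The proof fills a block of the matrix with random signs and computes the posterior mean of one sign. It uses no packing set, no divergence estimate, and no general lower-bound theorem. The original bound is recovered with its constants, under a condition on the radius of the parameter set. Some such condition is necessary. The one given here is weaker than the one implicit in the original proof, and it locates the smallest admissible radius to within $1/20$.
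\end{abstract}

\section{Introduction}
Logistic regression (LR) describes how a binary response depends on a collection of covariates. When the covariates form a two-dimensional array, as EEG recordings do \cite{hung}, the model reads
\begin{align}
 \bbP(y_i=1\mid \bX_i)=\psi\bigl(\langle\bB,\bX_i\rangle+z\bigr), \label{model}
\end{align}
where $\psi(\eta)=1/(1+e^{-\eta})$. Here $y_i\in\{0,1\}$ is a response, $\bX_i\in\R^{m_1\times m_2}$ holds its covariates, $z$ is an intercept, and the matrix $\bB$ is to be estimated from $n$ samples.

Taki, Ghassemi, Sarwate, and Bajwa \cite[Theorem~1]{taki} study this problem for $\bB$ of rank $r$ and Gaussian covariates of variance $\sigma^2$. They give a lower bound of order $r(m_1+m_2)/(n\sigma)$ on the minimax squared error. Their argument builds a random packing for each factor of the singular value decomposition, orthonormalizes and combines the packings, bounds a mutual information, and applies Fano's inequality. A packing argument for tensor models appears in \cite{taki23}.

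Shorter arguments exist for vector LR, and they apply to matrices once all but $r$ columns are set to zero. Barnes and \"Ozg\"ur \cite{barnes} and Lee and Courtade \cite{lee} combine Bayesian Cram\'er--Rao inequalities with uniform bounds on the Fisher information. The resulting bounds scale as $1/\sigma^2$, so they do not imply that of \cite{taki} for large $\sigma$. The closest work is that of Hsu and Mazumdar \cite[Theorem~1]{hsu}, whose bound for the direction of the coefficient vector does capture large signal strengths. Chen and Mazumdar \cite[Theorem~3.1]{chen} transfer it to the vector itself. This route yields the same rate as ours. It relies on a Bayesian form of Fano's inequality, a volume comparison for spherical caps, and a separate estimate of the Kullback--Leibler (KL) divergence.

In this paper, we bound the squared error directly, without a reduction to testing. The two main steps are the inequality $\tanh^2h\le h\tanh h$ and the projection of a Gaussian matrix onto a line. Every step is proved below.

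The ingredients have well-known sources. Restricting to $r$ columns is a standard device in low-rank estimation \cite{rohde}. Treating independent signs one at a time is the idea of Assouad \cite{assouad}. Ray Choudhury et al.\ \cite{ray} perturb a large common component in this way for LR with bounded covariates. The $\tanh$ form of the posterior mean is familiar from binary-input channels \cite{guo}, and the Gaussian projection identity goes back to Brillinger \cite{brillinger} (see also \cite{plan}). Our contribution is to observe that the logistic likelihood makes these pieces fit together: the error in one sign is controlled by the first moment $\E[y_i\bX_i]$, which the projection identity evaluates.

\section{Model and Problem Formulation}
Bold lowercase and uppercase letters stand for vectors and matrices, $\norm{\cdot}_F$ is the Frobenius norm, and $[n]=\{1,\dots,n\}$. We label the positions in a matrix by a single index $j$, and write $b_j$, $\widehat b_j$, and $x_{i,j}$ for the entries of $\bB$, $\hB$, and $\bX_i$ at position $j$. The responses are collected in $\by$ and the covariates in $\tX$.

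Let $n\ge1$ and $\sigma,d>0$. After transposing if necessary, we have $m_1\ge m_2\ge r\ge1$. We exclude the scalar case $m_1=1$, in which the bound of \cite{taki} is negative. The samples $\{\bX_i,y_i\}_{i=1}^n$ are independent and follow \eqref{model}, and the entries of each $\bX_i$ are independent $\cN(0,\sigma^2)$ variables. As in \cite{taki}, the parameter set is
\begin{align}
 \ball\triangleq\{\bB:\rank(\bB)=r,\ \norm{\bB}_F<d\}\cup\{\mathbf 0\},
\end{align}
and the minimax risk is
\begin{align}
 \varepsilon^*\triangleq\inf_{\hB}\ \sup_{\bB\in\ball}\E_{\by,\tX}\norm{\hB-\bB}_F^2,
\end{align}
where $\hB$ ranges over all measurable functions of $(\by,\tX)$.

We take $z$ to be an arbitrary real number known to the estimator. Neither our prior nor our bound depends on $z$. The lower bound therefore also holds when $z$ is unknown and, by conditioning, when $z$ is random and independent of the covariates.

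\section{Minimax Lower Bound for Low-Rank Matrix Logistic Regression}
Theorem~1 of \cite{taki} asserts that $\varepsilon^*\ge T$, where
\begin{align}
 T\triangleq\frac{c_2\bigl(c_1r(m_1+m_2-2)+c_1(r-1)\bigr)-c_3-1}{8n\sigma\sqrt{2/\pi}}, \label{T}
\end{align}
with $c_1=(1-\frac1{10})^2$, $c_2=\frac{\log_2(e)(\sqrt2-1)}{4\sqrt2}$, and $c_3=\frac{3(\sqrt2-1)}{\sqrt8}\log_2\frac32$.

The printed statement places no condition on $d$, but one is needed. The estimator $\hB=\mathbf 0$ shows that $\varepsilon^*\le d^2$, so the assertion is false whenever $T>d^2$. In \cite{taki} the condition enters through the proof. Lemma~2 there requires a number $\varepsilon$ with
\begin{align*}
 \sqrt{8(r-1)/r}<\varepsilon\le d\sqrt{(r-1)/r},
\end{align*}
and the risk level is then set to $\varepsilon\sqrt{r/(8(r-1))}$. That argument thus concerns the range
\begin{align}
 r\ge2,\qquad d>\sqrt8,\qquad T\le d/\sqrt8. \label{oldrange}
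\end{align}

\subsection{Main Result}
\begin{theorem}\label{main}
For the rank-$r$ matrix LR problem above, define
\begin{align}
 k\triangleq rm_1-1,\qquad M\triangleq\frac{\sqrt{2\pi}\,d\,k}{n\sigma}.
\end{align}
Then
\begin{align}
 \varepsilon^*\ge t-\frac{t^2}{M}\qquad\text{for every } t\in(0,d^2]. \label{general}
\end{align}
In particular, $\varepsilon^*\ge T$ whenever $T\le d^2-d/20$.
\end{theorem}

The last condition holds throughout \eqref{oldrange}, and it is nearly the weakest possible. For $T>0$, the inequality $\varepsilon^*\ge T$ is false if $d<\sqrt T$, and Theorem~\ref{main} proves it if $d\ge\sqrt T+1/20$.

\subsection{Roadmap for Theorem \ref{main}}
We draw $\bB$ at random, with support in its first $r$ columns so that its rank is at most $r$. All but one of the entries in these columns are random signs, scaled to have total energy $t$. The remaining entry brings $\norm{\bB}_F$ up to $d$. Lemma~\ref{sign} shows that a sign is hard to estimate unless it is correlated with the products $y_ix_{i,j}$. Lemma~\ref{proj} shows that this correlation is small when $\norm{\bB}_F=d$. Summing over the signs gives \eqref{general}.

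\section{Proof of Main Result}
The two lemmas are proved in the Appendix. The first uses the logistic form of the likelihood.

\begin{lemma}\label{sign}
Let $\bB$ be random and independent of $\tX$, and let the responses follow \eqref{model} given $\bB$. Suppose that $b_j$ is uniform on $\{-a,a\}$, where $a>0$, and is independent of the other entries of $\bB$. Then every estimator satisfies
\begin{align}
 \E(\widehat b_j-b_j)^2\ge a^2\Bigl(1-\sum_{i=1}^n\E[b_j\,y_i\,x_{i,j}]\Bigr).
\end{align}
\end{lemma}

The second uses the Gaussian law of the covariates.

\begin{lemma}\label{proj}
If $\bB$ is fixed and $\norm{\bB}_F=d$, then $\E[y_i\bX_i]=\lambda\bB$ for a scalar $\lambda\le\sigma/(\sqrt{2\pi}\,d)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Fix an estimator $\hB$. Its risk
\begin{align*}
 R(\bB)\triangleq\E_{\tX}\sum_{\by\in\{0,1\}^n}\bbP_{\bB}(\by\mid\tX)\,\norm{\hB(\by,\tX)-\bB}_F^2
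\end{align*}
is lower semicontinuous by Fatou's lemma. Every matrix $\bB$ of rank at most $r$ and norm $d$ is a limit of matrices in $\ball$, so it satisfies $R(\bB)\le\sup_{\ball}R$.

Let $a=\sqrt{t/k}$. Draw $\bB$ with top left entry $\sqrt{d^2-t}$, with independent uniform values $\pm a$ in the other $k$ positions of its first $r$ columns, and with zeros elsewhere. Every draw has rank at most $r$ and norm $d$. At each of the $k$ random positions, Lemma~\ref{proj} applied conditionally on $\bB$ gives
\begin{align*}
 \E[b_j\,y_i\,x_{i,j}]=\E[\lambda b_j^2]\le\frac{\sigma a^2}{\sqrt{2\pi}\,d}=\frac{t}{nM}.
\end{align*}
Summing Lemma~\ref{sign} over these positions, we obtain
\begin{align*}
 \sup_{\ball}R\ \ge\ \E R(\bB)\ \ge\ ka^2\Bigl(1-\frac tM\Bigr)=t-\frac{t^2}{M}.
\end{align*}
This proves \eqref{general}.

It remains to compare constants, and we may assume $T>0$. We have $c_1c_2<1/10$, $c_3>0$, and $r(m_1+m_2-2)+(r-1)\le2k$. The numerator in \eqref{T} is therefore at most $k/5$, which gives $M\ge80\,dT$. Put $u=1/(20d)$ and $t=(1+u)T$. The hypothesis reads $T\le(1-u)d^2$, so $u<1$ and $t\le d^2$. Since $t\le2T$, \eqref{general} yields
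\begin{align*}
 \varepsilon^*\ge(1+u)T-\frac{4T^2}{80\,dT}=T,
\end{align*}
as claimed.
\end{IEEEproof}

\section{Discussion and Conclusion}
We have derived the bound of \cite{taki} from one posterior mean and one Gaussian projection. The same computation gives more. The choice $t=\min\{d^2,M/2\}$ in \eqref{general} shows, with no condition on $d$, that
\begin{align}
 \varepsilon^*\ge\min\Bigl\{\frac{d^2}{2},\ \frac{\sqrt{2\pi}}{4}\cdot\frac{d\,(rm_1-1)}{n\sigma}\Bigr\}.
\end{align}
The second term is at least $20\,dT$. Its linear growth in $d$ agrees with the known behavior of vector LR \cite{hsu,chen}.

The margin $d/20$ in Theorem~\ref{main} has not been optimized, but it cannot be removed entirely. For a nonzero $\bB$ of any norm, Gaussian integration by parts identifies the scalar in Lemma~\ref{proj} as $\lambda=\sigma^2\,\E\,\psi'(\langle\bB,\bX_1\rangle+z)$. This expression is positive and continuous in $\bB$ on all of $\R^{m_1\times m_2}$, so it is at least some $\lambda_0>0$ on $\ball$. For small $\alpha>0$, the estimator $\alpha y_1\bX_1$ then has risk at most
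\begin{align*}
 (1-2\alpha\lambda_0)d^2+\alpha^2\sigma^2m_1m_2<d^2.
\end{align*}
Hence $\varepsilon^*\ge T$ already fails at $T=d^2$.

Finally, the proof of \eqref{general} uses only one property of the parameter set: its closure contains every array of norm $d$ supported on a fixed set of $k+1$ positions. Consider $m_1\times\dots\times m_K$ tensors with $m_1\ge\dots\ge m_K\ge r$. A tensor supported on the positions $(p,q,\dots,q)$, with $p\in[m_1]$ and $q\in[r]$, is a sum of at most $r$ rank-one tensors. Thus \eqref{general} holds unchanged for the class of tensors of CANDECOMP/PARAFAC rank at most $r$ and norm less than $d$, with no orthogonality imposed on the factors.

\section{Appendix}
\begin{IEEEproof}[Proof of Lemma \ref{sign}]
Write $b_j=as$ with $s\in\{-1,1\}$. Let $\cF$ be the $\sigma$-field generated by the data and the other entries of $\bB$. With $\eta_i=\langle\bB,\bX_i\rangle+z$, the likelihood of the responses is $\prod_i e^{y_i\eta_i}/(1+e^{\eta_i})$. Let $\eta_i^{\pm}$ be the value of $\eta_i$ when $b_j$ is replaced by $\pm a$, so that $\eta_i^+-\eta_i^-=2ax_{i,j}$. By Bayes' rule, $\bbP(s=1\mid\cF)/\bbP(s=-1\mid\cF)=e^{2h}$, where
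\begin{align*}
 h=a\sum_{i=1}^n y_ix_{i,j}-w,\qquad
 w=\frac12\sum_{i=1}^n\ln\frac{1+e^{\eta_i^+}}{1+e^{\eta_i^-}}.
\end{align*}
Hence $\E[s\mid\cF]=\tanh h$. Both $w$ and $h$ are integrable, because $|w|\le a\sum_i|x_{i,j}|$. The conditional mean minimizes the squared error and $\tanh^2h\le h\tanh h$, so
\begin{align*}
 a^{-2}\,\E(\widehat b_j-b_j)^2&\ge1-\E\tanh^2h\\
 &\ge1-\E[h\tanh h]=1-\E[sh].
\end{align*}
The term $w$ is a function of the covariates and the other entries of $\bB$ alone, so it is independent of $s$. Thus $\E[sw]=0$ and $\E[sh]=\sum_i\E[b_j\,y_i\,x_{i,j}]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{proj}]
Let $v=\langle\bB,\bX_i\rangle\sim\cN(0,\sigma^2d^2)$. The matrix $\bX_i-v\bB/d^2$ is the component of $\bX_i$ orthogonal to $\bB$. As $\bX_i$ is an isotropic Gaussian, this component has mean zero and is independent of $v$. Therefore
\begin{align*}
 \E[y_i\bX_i]=\E[\psi(v+z)\bX_i]=\frac{\E[\psi(v+z)\,v]}{d^2}\,\bB.
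\end{align*}
Since $0\le\psi\le1$, the numerator is at most $\E\max\{v,0\}=\sigma d/\sqrt{2\pi}$.
\end{IEEEproof}

\end{document}
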